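# Limits of Inferring Long Cells from Noisy Edge Flows on Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoppe and Schaub infer the 2-cells of a cell complex from noisy edge flows using spanning trees. They observe that long cells are recovered less accurately and suggest better heuristics or de-noising as remedies. We study how much such remedies can gain in their Gaussian model, for one cell of diameter $\Theta(n)$ in the interior of a square grid of side $\Theta(n)$, with noise variance $1\le\sigma^2\le\sqrt n$.

With unlimited computation, detecting the cell takes $\Theta(\sigma^2/\sqrt{\log n})$ flows in the worst case, and recovering it exactly takes $\Theta(\sigma^2\log n)$. The maximum spanning tree reveals the cell after $O(\sigma^4\log n)$ flows. We show that statistical query algorithms with polynomially many queries cannot improve on this by more than a factor $O(\log^4 n)$, and we prove a similar bound for low-degree polynomials. The main ingredient is a random long cell such that the boundaries of two independent copies have an inner product with exponential tails at scale $\sqrt{\log n}$. This scale is optimal.

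## 1 Introduction

A flow on the edges of a graph can often be summarized by a few circulations around simple cycles. Hoppe and Schaub [1] turn this into a learning problem: attach a small number of 2-cells to the graph so that their boundaries explain the observed flows. They prove that the problem is NP-hard and solve it heuristically, drawing candidate cells from spanning trees.

In their experiments, flows are generated from ground-truth cells and perturbed by Gaussian noise. Accuracy is lower for cells with long boundaries, and their conclusion proposes further tree heuristics or a de-noising step. There is reason for optimism. A long cell carries much more energy than a short one, and the maximum spanning tree ignores this because it weighs each edge separately. NP-hardness says nothing about such random data.

We bound the possible improvement in the simplest planar setting: a single long cell in the interior of a grid, observed through $s$ flows with noise variance $1\le\sigma^2\le\sqrt n$. In this setting, our contributions are:

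- We construct a distribution of long cells whose boundaries have inner products with exponential tails at scale $\sqrt{\log n}$, and we show that no smaller order is possible (Theorem 1).
- We determine the worst-case number of flows needed by arbitrary methods. It has order $\sigma^2/\sqrt{\log n}$ for detection and $\sigma^2\log n$ for exact recovery (Theorem 2).
- We prove that the maximum spanning tree of [1] reveals the cell once $s\ge C\sigma^4\log n$ (Theorem 3).
- We prove that $\sigma^4$ is necessary, up to logarithmic factors, for statistical query algorithms with polynomially many queries and for polynomials of polylogarithmic degree (Theorem 4).

The last result concerns restricted models of computation. It is evidence, but not a proof, that the same limit holds for all polynomial-time algorithms.

### 1.1 Related work

**Cell inference.** Spreuer, Hoppe and Schaub [2] obtain candidates from a matrix factorization of the flows and report better accuracy than [1] under high noise. Both papers evaluate accuracy empirically. We know of no earlier bounds on the number of flows needed in this model.

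**Paths hidden in noise.** The closest work is by Arias-Castro, Candès, Helgason and Zeitouni [3], who test for a lattice path with a *positive* mean shift. Their lower bound uses unpredictable paths [5, 6], whose intersections have exponential tails at scale $\log^2 n$. Chatterjee and Zeitouni [4] detect any crossing path with shift $C(\log n)^{-1/2}$, so the intersection scale of crossing paths cannot be $o(\log n)$.

Cell boundaries are *oriented*, and we exploit cancellation to pass this barrier and reach $\sqrt{\log n}$. With one flow, the critical amplitude of a cell is therefore $(\log n)^{-1/4}$. Our matching test adapts the iterated quadratic forms of [4], which build on [7]. Our construction also uses the principle, central to [8], that a curve stays short if its deviations from straightness are square-summable over scales.

**Sparse PCA.** Our model is a spiked covariance model. For unstructured sparse spikes, gaps between statistical and computational limits are well known [9], and the enumeration in Theorem 3(b) follows the idea of [10]. Spikes supported on paths were introduced in [11]. Wang, Lou and Pananjady [12] give evidence of their hardness in layered graphs with complete connections between consecutive layers. A cell in the grid has at most three ways to continue at each vertex, so those results do not apply. Our restricted lower bounds use the frameworks of [13, 14].

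### 1.2 Outline

Sections 2 and 3 fix notation and the model. Section 4 constructs the hard cells. Section 5 states the results and sketches the arguments. Complete proofs are in the appendices.

## 2 Background and Preliminaries

**Cells.** Let $\mathcal G$ be the grid on $\{-n,\dots,n\}^2$, with a reference orientation on each edge. A 2-cell is an oriented simple cycle, which we identify with its boundary vector $\mathbf b\in\{0,\pm1\}^E$. A cell is *long* if it lies in $[-n/2,n/2]^2$ and has $\ell_\infty$-diameter at least $n/4$.

For a set $A$ of unit faces, $\partial A$ is the sum of their counterclockwise boundaries. Two face boundaries have inner product $4$ if the faces are equal, $-1$ if they share an edge, and $0$ otherwise.

**Harmonic projection.** Before any cell is attached, $\operatorname{harm}$ is the orthogonal projection onto the cycle space. Its diagonal entry at an edge $e$ is $1-R_{\rm eff}(e)$, where $R_{\rm eff}$ is the effective resistance [15].

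**Conventions.** We write $L=\log n$ and assume that $n$ is sufficiently large. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 Problem Formulation

We use the synthetic model of [1] with one ground-truth cell. The matrix $\mathbf F=[\mathbf f_1,\dots,\mathbf f_s]$ has columns
$$\mathbf f_i=y_i\mathbf b+\sigma\mathbf z_i,\qquad y_i\sim\mathcal N(0,1),\quad \mathbf z_i\sim\mathcal N(0,\mathbf I),$$
with all $y_i$ and $\mathbf z_i$ independent. **Throughout, $\mathbf b$ is an unknown long cell, and $\sigma$ is known and satisfies $1\le\sigma^2\le\sqrt n$.** We write $\mathbb P_{\mathbf b}$ for this law and $\mathbb P_0$ for pure noise.

We consider two tasks. *Recovery* asks for $\mathbf b$ up to sign. *Detection* asks whether a cell is present. The error of a test is its false alarm probability under $\mathbb P_0$ plus its largest miss probability over all long cells.

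The edge weights, clustering distances and losses of [1] are all computed from averages over the flows, as are the principal components used in [2]. The *statistical query* model [13] abstracts such methods. An algorithm adaptively submits functions $\varphi:\mathbb R^E\to[0,1]$. If $p=\mathbb E\varphi(\mathbf f_1)$, the oracle $\mathrm{VSTAT}(s)$ may return any number within
$$\max\{1/s,\ \sqrt{p(1-p)/s}\}$$
of $p$. This is the accuracy provided by $s$ samples. Computation between queries is unrestricted.

## 4 Constructing Hard Cells

We first draw a random curve and then turn it into a cell that is essentially one face wide. Set
$$\varepsilon=L^{-1/2},\qquad w=\lceil\sqrt L\rceil,\qquad N=n/(40w).$$

### 4.1 A random curve

Identify the plane with $\mathbb C$. Take a Poisson process of intensity one and *retain* the points that have no other point within distance $4$. Mark each point $p$ with independent $a_p$, uniform in the unit disk, and $\theta_p$, uniform in $[-1,1]$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define
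$$\Phi(x)=x+\sum_{p\text{ retained}}\chi(|x-p|)\big(\varepsilon a_p+(e^{\mathrm i\varepsilon\theta_p}-1)(x-p)\big).$$
The summands have disjoint supports. Within distance $1$ of a retained point, $\Phi$ is a rigid motion.

Let $q>0$ be the probability that a given point is within distance $1$ of a retained point. Fix $\rho\in(1,2]$ with $\rho^2(1-q)<1$. Put $r_j=\rho^j/\varepsilon$, and let $J=O(L)$ be the largest index with $r_J\le N$.

For $1\le j\le J$, let $\Phi_j$ be an independent copy of $x\mapsto r_j\Phi(x/r_j)$. Starting from the segment $\Gamma_J=[-N,N]$, define
$$\Gamma_{j-1}=\Phi_j(\Gamma_j),\qquad \Gamma=\Gamma_0 .$$

### 4.2 From the curve to a cell

**Coarse path.** Consider the lattice generated by $(2,2)$ and $(2,-2)$. The points whose closed Voronoi squares meet $\Gamma$ contain a self-avoiding nearest-neighbor path between the squares of the two endpoints of $\Gamma$. Choose one by a fixed rule. Replace each of its steps by four unit steps, in the order horizontal, vertical, horizontal, vertical.

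The resulting *coarse path* in $\mathbb Z^2$ turns at every vertex and stays within distance $5$ of $\Gamma$. It is self-avoiding. Indeed, the three points inserted in a step have parities (odd, even), (odd, odd) and (even, odd), and they determine the start of the step, the step itself and its end, respectively.

**Ribbons.** Give the face with lower left corner $(x,y)$ the coordinates $(x+y,x-y)$. Adjacent faces then differ by $(\pm1,\pm1)$. If the $k$-th coarse edge joins $(u,v)$ and $(u+1,v)$, its *ribbon* is the set of faces
$$A_k=\{(20wu-4w+t,\ 20wv+2U+W_t):0\le t\le 28w\}.$$
Here $U$ is uniform in $\{0,\dots,w-1\}$, and $W$ is a simple random walk from $0$ conditioned on $\max_t|W_t|\le w$. For vertical coarse edges we exchange the two coordinates. All offsets and walks are independent. The cell is
$$\mathbf b=\partial\Big(\bigcup_k A_k\Big),$$
and we denote its distribution by $\mu$.

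## 5 Theoretical Considerations

### 5.1 Overlap of long cells

**Theorem 1.** *The distribution $\mu$ is supported on long cells with $O(n)$ edges. For independent $\mathbf b,\mathbf b'\sim\mu$,*
$$\mathbb E\exp\big(|\langle\mathbf b,\mathbf b'\rangle|/K\big)\le2\qquad\text{with }K=C\sqrt{\log n}.\tag{1}$$
*No distributions on long cells satisfy this inequality with $K=o(\sqrt{\log n})$.*

The proof is in Appendices A and B. The direction of $\Gamma$ performs a random walk across scales, so two independent curves rarely remain tangent. As a result, their number of encounters has exponential tails at scale $L$. The two sides of a ribbon carry opposite flows, so each encounter contributes a nearly centered amount of bounded variance. This reduces the scale to $\sqrt L$.

### 5.2 Limits for arbitrary methods

**Theorem 2.** *In the model of Section 3, as $n\to\infty$:*

*(a) If $s\sqrt{\log n}/\sigma^2\to0$, every test has error at least $1-o(1)$.*

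*(b) If $s\sqrt{\log n}/\sigma^2\to\infty$, some test has error $o(1)$.*

*(c) If $s\ge C\sigma^2\log n$, some estimator recovers every long cell with probability $1-o(1)$. If $s\le c\sigma^2\log n$, every estimator fails on some long cell with probability at least $1/2$.*

Part (a) follows from (1) by a second moment bound. The test in (b) guesses the coefficients $y_i$, squares the resulting edge signal to remove orientations, and searches for a path across many scales. See Appendix C.

### 5.3 The maximum spanning tree and its competitors

The heuristic of [1] gives edge $e$ the weight $\sum_i|\operatorname{harm}(\mathbf f_i)_e|$ and inserts edges in decreasing order of weight.

**Theorem 3.** *In the model of Section 3, each of the following holds for every long cell with probability $1-o(1)$.*

*(a) If $s\ge C\sigma^4\log n$, every edge of the cell outweighs every other edge. The cell is then induced by the maximum spanning tree, and it is the first cycle closed while that tree is built.*

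*(b) If $1\le D\le\sigma^2$ is an integer and $s\ge C\sigma^4(\log n)/D$, the cell can be recovered in time $4^D\operatorname{poly}(n,s)$.*

Part (a) identifies the cell directly from the tree. We do not analyze the subsequent ranking of candidates in [1]. Both parts are proved in Appendix D.

**Theorem 4.** *In the model of Section 3, let $\mathbf b\sim\mu$.*

*(a) Suppose an algorithm makes at most $Q$ queries to $\mathrm{VSTAT}(s)$, where*
$$s\le \frac{c\,\sigma^4}{\log n\,\log^2(Qn)}.$$
*With probability at least $1-1/n$, the oracle may answer every query with its mean under pure noise. Against an oracle that does so whenever permitted, any unit vector $\mathbf u$ returned by the algorithm satisfies $\langle\mathbf u,\mathbf b\rangle^2\le\log n$ with probability $1-o(1)$, although $\|\mathbf b\|^2\ge n/2$.*

*(b) If $D(s+D)\log n=o(\sigma^4)$, then uniformly over polynomials $P$ of degree at most $D$ in the entries of $\mathbf F$,*
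$$|\mathbb E_{\mathbf b\sim\mu}\mathbb E_{\mathbf b}P-\mathbb E_0P|\le o(1)\sqrt{\operatorname{Var}_0P}.$$

Both parts use only (1); see Appendix E. For $Q=n^{O(1)}$, the bounds in Theorems 3(a) and 4(a) differ by a factor $O(\log^4n)$.

## 6 Conclusion

For one long cell in a grid, order $\sigma^2\log n$ flows suffice for recovery, while our guarantee for the maximum spanning tree needs $\sigma^4\log n$. Within the two restricted models of Theorem 4, neither a new heuristic nor de-noising can remove more than a polylogarithmic part of this gap. Below order $\sigma^2/\sqrt{\log n}$ flows, no method can even detect the cell in the worst case.

The lower bounds also hold on any graph containing the grid, such as a triangulated grid, since additional edges carry only noise. Matching upper bounds for several overlapping cells, and the exact logarithmic factor achievable in polynomial time, remain open.

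## A Encounters of Two Curves

Let $\Gamma'$ be an independent copy of $\Gamma$, with arc-length parametrization $\gamma$ starting at $0$. Let $R$ be the number of integers $t$ with $\operatorname{dist}(\gamma(t),\Gamma)\le11$.

**Proposition 5.** $\mathbb E\exp(cR/L)\le2$.

By construction,
$$|\Phi_j(x)-x|\le3\varepsilon r_j,\qquad\|\nabla\Phi_j-\mathbf I\|\le C\varepsilon,\qquad\|\nabla^2\Phi_j\|\le C\varepsilon/r_j.\tag{2}$$
Thus $\Phi_j$ is a diffeomorphism of the plane, and a point moves by at most $C\varepsilon r_j$ between $\Gamma_j$ and any later curve. The law of $\Phi_j$ is invariant under conjugation by translations and rotations. On any set, both $\Phi_j$ and its inverse are determined by the marked Poisson points within distance $6r_j$ of that set.

**Lemma 6.** *Fix a constant $H$. For large $n$, the following hold for every outcome.*

*(i) The curvature of $\Gamma_j$ is at most $C_1\varepsilon/r_j$. Two points of $\Gamma_j$ at distance at most $Hr_j$ bound a subarc of length at most twice their distance.*

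*(ii) Any two points of $\Gamma$ bound a subarc of length at most $C_2$ times their distance.*

*The constants $C_1,C_2$ do not depend on $H$.*

*Proof.* (i) We use downward induction on $j$. By (2), applying $\Phi_j$ turns a curvature bound $\kappa$ into $(1+C\varepsilon)\kappa+C\varepsilon/r_j$. For $\kappa=C_1\varepsilon/r_j$ with $C_1=2C/(\rho-1)$, this is at most $C_1\varepsilon/r_{j-1}$.

Two points of $\Gamma_{j-1}$ at distance at most $Hr_{j-1}$ have preimages at distance at most $Hr_j$. By induction and (2), they bound an arc of length at most $3Hr_{j-1}$. Its direction varies by $O(H\varepsilon)$, so its length is at most twice its chord.

(ii) Let $x,x'\in\Gamma$ have distance $\delta$. If $\delta\le r_0$, apply (i). Otherwise choose $j\le J$ with $r_j\le\delta\le6r_j$, which is possible since $\delta\le3N$.

The preimages of $x,x'$ in $\Gamma_j$ have distance at most $7r_j$. By (i) with $H=7$ and the displacement bound, the arc of $\Gamma$ from $x$ to $x'$ lies within $C\varepsilon\delta$ of its chord. It therefore meets the perpendicular bisector at a point whose distance from both ends is at most $(1+C\varepsilon^2)\delta/2$.

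Split the arc there, and repeat until all chords are at most $r_0$. This takes $O(L)$ rounds, so the chords sum to at most $(1+C\varepsilon^2)^{O(L)}\delta=O(\delta)$. Apply (i) to each of them. ∎

**Lemma 7.** *Fix a constant $B\ge1$, indices $k\le j$, and a disk of radius $B\varepsilon r_k$. Given $\Phi_J,\dots,\Phi_{j+1}$, the expected length of $\Gamma_k$ in the disk is $O(\varepsilon r_k^2/r_j)$. If we count only points whose tangent direction lies in a given arc of length $B\varepsilon$, the bound improves by a factor $(1+j-k)^{-1/2}$. The implied constants depend only on $B$.*

*Proof.* Only points of $\Gamma_j$ within $O(\varepsilon r_j)$ of the disk can reach it. By Lemma 6(i), they have total length $O(\varepsilon r_j)$. Follow one such point $x_j$, with unit tangent $v_j$, through the steps $l=j,\dots,k+1$. Write
$$x_{l-1}=\Phi_l(x_l)=x_l+\xi_lv_l,\qquad \nabla\Phi_l(x_l)v_l=\lambda_lv_{l-1},\qquad v_{l-1}=e^{\mathrm i\alpha_l}v_l,$$
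with $\xi_l\in\mathbb C$ and $\lambda_l>0$. Call step $l$ *rigid* if $x_l$ is within $r_l$ of a retained point of $\Phi_l$. By invariance, the data $(\xi_l,\alpha_l,\lambda_l,\text{rigidity})$ are independent for different $l$.

The length element is multiplied by $\prod_l\lambda_l$. We have $\lambda_l=|1+\zeta|\le1+\operatorname{Re}\zeta+|\zeta|^2/2$, where $\zeta=(\nabla\Phi_l(x_l)v_l-v_l)/v_l$. Here $|\zeta|\le C\varepsilon$, and $\mathbb E\zeta=O(\varepsilon^2)$ because the marks are centered. Hence $\mathbb E\lambda_l\le1+C\varepsilon^2$ and $\prod_l\mathbb E\lambda_l\le C$.

Reweight the law of each step by $\lambda_l/\mathbb E\lambda_l$, which preserves independence. It suffices to show that, under the new law, $x_k$ lies in the disk with probability $O(r_k^2/r_j^2)$, with the extra factor when its direction is restricted.

A rigid step has $\lambda_l=1$. Its new probability is therefore $q'\ge q/(1+C\varepsilon^2)$, and $\rho^2(1-q')\le1-c$. Given rigidity, $\alpha_l$ is uniform in $[-\varepsilon,\varepsilon]$. Given also $\alpha_l$, the density of $\xi_l$ is at most $1/(\pi\varepsilon^2r_l^2)$.

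Let $m$ be the number of steps before the first rigid one, with $m=j-k$ if there is none. Condition on the set of rigid steps, all angles, and all $\xi_l$ except that of the first rigid step. Then $x_k$ lies in the disk with probability at most
$$B^2\rho^{2m}r_k^2/r_j^2.$$
This bound is trivial if no step is rigid. Since $\mathbb E\rho^{2m}\le C$, the first claim follows.

Now condition only on the set of rigid steps, and let $\nu$ be its size. A sum of $\nu\ge1$ independent uniform variables on $[-\varepsilon,\varepsilon]$ has density at most $C/(\varepsilon\sqrt\nu)$. So the direction constraint has probability $O((1+\nu)^{-1/2})$. Given $m$, the variable $\nu$ dominates a binomial variable with parameters $j-k-m$ and $q'$. Therefore
$$\mathbb E[(1+\nu)^{-1/2}\mid m]\le \frac C{\sqrt{1+j-k-m}}\le C\sqrt{\frac{1+m}{1+j-k}}.$$
The second claim follows from $\mathbb E[\rho^{2m}\sqrt{1+m}]\le C$. ∎

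*Proof of Proposition 5.* Fix $\Gamma'$. For a nonempty set $T$ of integer parameters, let $E_T$ be the event that every point of $\gamma(T)$ is within distance $11$ of $\Gamma$. Let $p_j(T)$ be the essential supremum of $\mathbb P(E_T\mid\Phi_J,\dots,\Phi_{j+1})$.

If $|T|\ge2$, split $T$ into $T_1<T_2$ at its leftmost largest gap, of size $g$. The *level* of $T$ is the largest $k\ge1$ with $20C_2r_k\le g$. It is $0$ if there is no such $k$ or if $|T|=1$. Levels are less than $J$ because $g\le6C_2r_J$, and the levels of $T_1,T_2$ do not exceed that of $T$.

*Level zero.* On $E_T$, the curve $\Gamma$ has length at least $1$ within distance $12$ of any chosen point of $\gamma(T)$. Since $\varepsilon r_0=1$, Lemma 7 and Markov's inequality give
$$p_j(T)\le Cr_0/r_j.\tag{3}$$

*Level $k\ge1$.* By Lemma 6(ii), the sets $\gamma(T_1)$ and $\gamma(T_2)$ are at least $20r_k$ apart. The successive preimages of a disk of radius $11$ under $\Phi_1,\dots,\Phi_k$ stay within $r_k$ of its center. Given $\Gamma_k$, the events $E_{T_1}$ and $E_{T_2}$ thus depend on Poisson points in disjoint regions, and are conditionally independent.

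Let $z_1,z_2$ be the points of $\gamma(T)$ on the two sides of the gap. Their distance lies between $20r_k$ and $40C_2r_k$. On $E_T$, the curve $\Gamma_k$ passes within $C\varepsilon r_k$ of both. By Lemma 6(i), it then contains an arc of length $\varepsilon r_k$, within $C\varepsilon r_k$ of $z_1$, whose tangents make an angle at most $C\varepsilon$ with $\pm(z_2-z_1)$. This event is determined by $\Gamma_k$, and Lemma 7 bounds its probability. For $j\ge k$ we obtain
$$p_j(T)\le\frac{C\,r_k}{r_j\sqrt{1+j-k}}\;p_k(T_1)\,p_k(T_2).\tag{4}$$

*Summation.* Repeatedly splitting a set $T$ of size $d$ produces an ordered binary tree. Its $d-1$ internal nodes correspond to the gaps of $T$. Let $k_v$ be the level of node $v$, and let $k_v^+$ be the level of its parent, or $J$ for the root. Put $h_v=(1+k_v^+-k_v)^{-1/2}$ if $k_v\ge1$, and $h_v=1$ otherwise. Induction with (3) and (4) gives
$$\mathbb P(E_T)\le C^d\,\frac{r_0}{r_J}\prod_{v\text{ internal}}\frac{r_0}{r_{k_v}}\,h_v .$$

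For a given tree with given levels, there are at most $Cr_J$ choices for $\min T$ and at most $Cr_{k_v}$ choices for each gap. There are at most $4^d$ trees. Summing $h_v$ over $k_v$, from the leaves upward, costs at most $C\sqrt J$ per node. Since $r_0=\sqrt L$ and $J=O(L)$,
$$\mathbb E\binom Rd=\sum_{|T|=d}\mathbb P(E_T)\le C^dr_0^{\,d}J^{(d-1)/2}\le(C_3L)^d .$$
Thus $\mathbb E(1+\beta)^R\le2$ for $\beta=1/(2C_3L)$. This holds for every $\Gamma'$, which proves the proposition. ∎

## B Proof of Theorem 1

### B.1 The construction yields a long cell

In the rotated coordinates, each ribbon lies within $\ell_\infty$-distance $4w$ of its coarse edge scaled by $20w$. Ribbons of vertex-disjoint coarse edges are therefore at least $12w$ apart. Consecutive ribbons cross the box of radius $4w$ around their common vertex in perpendicular directions. They are paths in the planar dual graph, so they share a face. Hence $\Omega=\bigcup A_k$ is connected in the dual graph.

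We next show that its complement is connected. Let $\bar A_k$ be the union of the closed faces of $A_k$. In the original coordinates, one of $\bar A_k,\bar A_{k+1}$ is an increasing staircase and the other is decreasing. Each has connected complement and meets every horizontal or vertical line in an interval.

Translate a common face to $[0,1]^2$. The two staircases then lie in
$$\{x\ge0,y\ge0\}\cup\{x\le1,y\le1\}\qquad\text{and}\qquad\{x\ge0,y\le1\}\cup\{x\le1,y\ge0\}.$$
So every common point has $x\in[0,1]$ or $y\in[0,1]$, and an axis-parallel segment inside both staircases joins it to the common face. Thus $\bar A_k\cap\bar A_{k+1}$ is connected.

Janiszewski's theorem [16] states that if two compact plane sets have connected complements and connected intersection, then their union has connected complement. By induction, $\bigcup\bar A_k$ has connected complement. Both $\Omega$ and its complement are therefore connected in the dual graph, and planar duality shows that $\partial\Omega$ is a simple cycle.

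The cell lies within $o(n)$ of the segment from $(-n/4,-n/4)$ to $(n/4,n/4)$ and comes within $o(n)$ of both ends, so it is long. By Lemma 6(ii), there are $O(N)$ ribbons, giving $O(n)$ edges.

### B.2 Cancellation between ribbons

No face belongs to three ribbons, so
$$\mathbf b=\sum_k\partial A_k-\sum_k\partial(A_k\cap A_{k+1}).$$
We call these signed summands *pieces*, and assign both pieces with index $k$ to the $k$-th coarse edge.

**Lemma 8.** *Condition on the coarse paths of $\mathbf b$ and $\mathbf b'$. For a piece $\mathbf a$ of $\mathbf b$ and a piece $\mathbf a'$ of $\mathbf b'$,*
$$|\langle\mathbf a,\mathbf a'\rangle|\le Cw,\qquad|\mathbb E\langle\mathbf a,\mathbf a'\rangle|\le C/w,\qquad\mathbb E\langle\mathbf a,\mathbf a'\rangle^2\le C .$$

*Proof.* A piece has $O(w)$ nonzero entries, all $\pm1$, which gives the first bound. By independence,
$$\mathbb E\langle\mathbf a,\mathbf a'\rangle=\langle\mathbb E\mathbf a,\mathbb E\mathbf a'\rangle,\qquad \mathbb E\langle\mathbf a,\mathbf a'\rangle^2=\langle\mathbb E\mathbf a\mathbf a^\top,\mathbb E\mathbf a'\mathbf a'^\top\rangle .$$
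By Cauchy–Schwarz, it suffices to treat the case where $\mathbf a'$ is an independent copy of $\mathbf a$.

*Intersections.* Because of the offset $U$, a given face lies in a given ribbon with probability at most $1/w$. Hence $\mathbb E|A_k\cap A_{k+1}|\le29$. Two independent copies of this intersection therefore have $O(1/w)$ equal or adjacent pairs of faces in expectation. So $\mathbb E|\langle\mathbf a,\mathbf a'\rangle|\le C/w$, and the second moment is bounded using $|\langle\mathbf a,\mathbf a'\rangle|\le Cw$.

*Ribbons.* Let the two copies have data $(U,W)$ and $(U',W')$. Put
$$\ell=28w,\qquad S_t=(W_t-W'_t)/2,\qquad V=U'-U,\qquad \Delta_t=S_t-V.$$
The faces at time $t$ coincide exactly when $\Delta_t=0$. The number of adjacent pairs of faces, one from each ribbon, with times $t$ and $t+1$ is

- $2$ if $\Delta_t=0$ or $\Delta_{t+1}=0$,
- $1$ if $\Delta_t=\Delta_{t+1}=\pm1$,
- $0$ otherwise.

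Let $M_x=\#\{t<\ell:S_t=S_{t+1}=x\}$. Counting $4$ for each common face and $-1$ for each adjacent pair gives
$$\langle\mathbf a,\mathbf a'\rangle=2\cdot\mathbf 1_{\Delta_0=0}+2\cdot\mathbf 1_{\Delta_\ell=0}+Y,\qquad Y=2M_V-M_{V-1}-M_{V+1}.$$
Both indicators have mean at most $1/w$. The law of $V$ is $(w-|x|)_+/w^2$, whose second differences have absolute value at most $2/w^2$. Summation by parts gives $|\mathbb EY|\le2\ell/w^2$.

For the second moment, we remove the conditioning on the two walks. This costs a factor at most $4$, since Kolmogorov's inequality gives $\mathbb P(\max|W_t|>w)\le\ell/w^2\le1/2$. The steps of $S$ are then independent, vanish with probability $1/2$, and have characteristic function $\phi(\omega)=(1+\cos\omega)/2$. For $\widehat M(\omega)=\sum_xM_xe^{\mathrm i\omega x}$,
$$\mathbb E|\widehat M(\omega)|^2=\frac\ell2+\frac12\sum_{0\le t<t'<\ell}\phi(\omega)^{t'-t-1}\le\frac{\ell}{1-\phi(\omega)} .$$
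The second difference multiplies $\widehat M$ by $4(1-\phi)$. As $\mathbb P(V=x)\le1/w$, Parseval's identity yields
$$\mathbb EY^2\le\frac4w\int_{-\pi}^{\pi}16(1-\phi)^2\,\frac{\ell}{1-\phi}\,\frac{d\omega}{2\pi}\le\frac{64\,\ell}{w}\le C.\qquad∎$$

### B.3 Completing the proof

Condition on $\Gamma$ and $\Gamma'$. Pieces of $\mathbf b$ and $\mathbf b'$ can overlap only if their coarse edges share a vertex. Such a vertex is within distance $6$ of some $\gamma(t)$ counted by $R$. Hence $\langle\mathbf b,\mathbf b'\rangle$ is a sum of at most $CR$ terms $\langle\mathbf a,\mathbf a'\rangle$.

Each term depends on at most four ribbons, and each ribbon affects a bounded number of terms. Greedy coloring splits the terms into a constant number $C_4$ of classes, each consisting of independent variables.

Let $\theta=\pm\kappa/w$ for a small constant $\kappa$. By Lemma 8 and the inequality $e^x\le1+x+x^2$ for $|x|\le1$, each term satisfies
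$$\mathbb E\exp(C_4\theta\langle\mathbf a,\mathbf a'\rangle)\le\exp(C\kappa/L).$$
Hölder's inequality over the classes gives
$$\mathbb E\big[\exp(\theta\langle\mathbf b,\mathbf b'\rangle)\mid\Gamma,\Gamma'\big]\le\exp(C\kappa R/L).$$
For small $\kappa$, Proposition 5 applied to both signs gives $\mathbb E\exp(\kappa|\langle\mathbf b,\mathbf b'\rangle|/w)\le4$. Jensen's inequality then gives (1) with $K=2w/\kappa$.

For optimality, suppose that some distributions on long cells satisfy (1) with $K=o(\sqrt L)$. We may assume $K\ge1$. Take $s=1$ and $\sigma^2=(K\sqrt L)^{1/2}$. Then $sK/\sigma^2\to0$, so Appendix C.1 shows that detection is impossible. But $s\sqrt L/\sigma^2\to\infty$, contradicting Theorem 2(b), whose proof does not use Theorem 1. ∎

## C Proof of Theorem 2

### C.1 Detection is impossible below the threshold

For fixed $\mathbf b$ and $\mathbf y=(y_i)$, let $\Lambda_{\mathbf b,\mathbf y}$ be the likelihood ratio of $\mathbf F$ with respect to $\mathbb P_0$. Gaussian integration gives
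$$\mathbb E_0[\Lambda_{\mathbf b,\mathbf y}\Lambda_{\mathbf b',\mathbf y'}]=\exp\big(\langle\mathbf b,\mathbf b'\rangle\langle\mathbf y,\mathbf y'\rangle/\sigma^2\big).\tag{5}$$
Let $\tau=sK/\sigma^2\to0$. Draw $\mathbf b\sim\mu$ and condition on $\|\mathbf y\|^2\le s/\sqrt\tau$. The conditioning changes the law of $\mathbf F$ by at most $\sqrt\tau$ in total variation. By (5), (1) and Jensen's inequality, the resulting likelihood ratio has second moment at most
$$\mathbb E\exp(\sqrt\tau\,|\langle\mathbf b,\mathbf b'\rangle|/K)\le2^{\sqrt\tau}\to1 .$$
So the total variation distance from $\mathbb P_0$ tends to zero. ∎

### C.2 Detection is possible above the threshold

Let $d=2^r$ satisfy $L/80<d\le L/40$. For $0\le j<r$, set
$$M_j=\lfloor n^{1/(8(j+2)^2)}\rfloor,\qquad m_0=1,\qquad m_{j+1}=M_jm_j.$$
Then $m_r\le n^{1/8}$ and $\log M_j\ge cL/(j+2)^2$. Partition $\mathbb Z^2$ into nested square *tiles*, of side $m_j$ at level $j$. We measure distances between tiles of one level in the $\ell_\infty$-norm, in units of tiles. The *neighborhood* of a tile is the $3\times3$ block around it.

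**Lemma 9.** *For each level-$r$ tile $T$ meeting $[-n/2,n/2]^2$, there is a homogeneous multilinear polynomial $P_T$ of degree $d$ in variables $x_e$, indexed by the edges inside its neighborhood. Its coefficients are nonnegative and have $\ell_2$-norm at most $1$. If a long cell $\mathbf b$ visits $T$, then at $x_e=|b_e|$ we have $P_T\ge(c\sqrt L)^d/\sqrt L$.*

*Proof.* We construct polynomials of degree $2^j$ for the tiles of level $j$, with value at least $a_j$ on visited tiles. For a single vertex, take half the sum of the four incident variables, so $a_0=1$.

For a tile $T$ of level $j+1$, write $M=M_j$ and define
$$P_T=\frac1{C_5M\sqrt{\log M}}\sum_{U,V}\frac{P_UP_V}{\operatorname{dist}(U,V)} .$$
Here $U$ ranges over level-$j$ tiles within distance $M/3$ of a tile inside $T$, and $3\le\operatorname{dist}(U,V)\le M/3$. The factors $P_U,P_V$ use disjoint variables, all in the neighborhood of $T$.

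If $P_UP_V$ and $P_{U'}P_{V'}$ share a monomial, each of $U',V'$ is within distance $2$ of $U$ or $V$. So a monomial occurs in at most $2500$ terms. By Cauchy–Schwarz, the sum has squared coefficient norm at most
$$2500\sum_{U,V}\operatorname{dist}(U,V)^{-2}\le CM^2\log M.$$
This gives norm at most $1$ for a suitable $C_5$.

A long cell that visits $T$ also leaves its neighborhood. It therefore visits at least $M/3$ admissible tiles $U$. For each of them, it visits a tile $V$ at every distance $3,\dots,\lfloor M/3\rfloor$. All terms are nonnegative, so we may take $a_{j+1}=c\sqrt{\log M_j}\,a_j^2$.

Hence $\sqrt L\,a_{j+1}\ge c(\sqrt L\,a_j)^2/(j+2)$. Since $\sum_j2^{-j-1}\log((j+2)/c)$ converges, we obtain $\sqrt L\,a_r\ge(c\sqrt L)^d$. ∎

**The test.** By discarding flows, assume $s\le\sqrt n$. The hypothesis of (b) is preserved because $\sigma^2\le\sqrt n$. Choose a $1$-net of the unit sphere in $\mathbb R^s$ with at most $3^s$ points. For each $\mathbf u$ in the net, put
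$$\mathbf g=\mathbf F\mathbf u/\sigma,\qquad x_e=(g_e^2-1)/\sqrt2,$$
and *flag* a tile $T$ if $|P_T(\mathbf x)|\ge n^2$. Divide the tiles into nine classes by their position modulo $3$, so that neighborhoods within a class are disjoint. Report a cell if, for some $\mathbf u$, some class contains at least $s$ flagged tiles.

**Pure noise.** The multilinear monomials in $\mathbf x$ are orthonormal, so a tile is flagged with probability at most $n^{-4}$. Flags within a class are independent, and there are at most $2n^2$ tiles. The false alarm probability is at most $9\cdot3^s(2n^{-2})^s=o(1)$.

**A long cell.** Condition on $\mathbf y$ and choose $\mathbf u$ in the net with $\eta:=\langle\mathbf y,\mathbf u\rangle/\sigma\ge\|\mathbf y\|/(2\sigma)$. The variables $\|\mathbf y\|^2/s$ are bounded away from zero in probability, uniformly in $s$. Hence $\eta^2\sqrt L\to\infty$ in probability.

The $x_e$ are now independent with means $\eta^2|b_e|/\sqrt2$. Since $d>L/80$, with probability $1-o(1)$ over $\mathbf y$, every visited tile satisfies
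$$\mathbb EP_T\ge(c\eta^2\sqrt L)^d/\sqrt L\ge2n^2 .$$
As a function of the Gaussian noise, $P_T$ has degree $2d$. Hypercontractivity [17] gives $\mathbb EP_T^4\le81^d(\mathbb EP_T^2)^2$. By the Paley–Zygmund inequality, a visited tile is flagged with probability at least $\frac9{16}81^{-d}\ge n^{-1/8}$.

Some class contains at least $cn^{7/8}$ visited tiles. Their flags are independent, and their expected number is at least $cn^{3/4}$. With probability $1-o(1)$, at least $\sqrt n\ge s$ of them are flagged. ∎

### C.3 Exact recovery

The upper bound is Theorem 3(b) with $D=\lfloor\sigma^2\rfloor$.

For the lower bound, take a centered square of side $2\lfloor n/4\rfloor$ and attach one outside face at any of at least $n/4$ positions. Each choice gives a long cell whose boundary vector is at squared distance $4$ from that of the square. Even if $\mathbf y$ is revealed, the Kullback–Leibler divergence from the model with the square is only $2s/\sigma^2$. By Fano's inequality, the average failure probability is at least
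$$1-\frac{2s/\sigma^2+\log2}{\log(n/4)},$$
which exceeds $1/2$ when $s\le\sigma^2L/5$. ∎

## D Proof of Theorem 3

**(a)** The variable $\operatorname{harm}(\mathbf f_i)_e$ is a centered Gaussian with variance
$$v_e=b_e^2+\sigma^2(1-R_{\rm eff}(e))\le2\sigma^2.$$
We use three classical facts [15]: adding edges cannot increase effective resistance, edges of the infinite grid have resistance $1/2$, and the edge resistances of a connected graph sum to its number of vertices minus one.

The first two facts give $v_e\le\sigma^2/2$ off the cell. By the third, a $k\times k$ grid has an edge of resistance at most $(k+1)/(2k)$. For $k=\lceil\sqrt n\rceil\ge\sigma^2$, we can place this grid inside $\mathcal G$ so that this edge coincides with any given edge of the cell. Therefore $v_e\ge(\sigma^2+1)/2$ on the cell.

The weight of $e$, divided by $s$, has mean $\sqrt{2v_e/\pi}$. The means on and off the cell thus differ by at least $1/(5\sigma)$. By Gaussian concentration, a normalized weight deviates from its mean by $1/(10\sigma)$ or more with probability at most $2\exp(-s/(400\sigma^4))$. A union bound over the $O(n^2)$ edges completes the proof. ∎

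**(b)** Split the flows into two halves. Enumerate the $O(n^24^D)$ signed incidence vectors $\mathbf p$ of paths with $D$ edges. Select the one that maximizes the average of $\langle\mathbf p,\mathbf f_i\rangle^2$ over the first half.

This average has mean $\langle\mathbf p,\mathbf b\rangle^2+\sigma^2D\le2\sigma^2D$. By the chi-squared tail bound, it deviates by more than $D^2/4$ with probability at most $2\exp(-csD^2/\sigma^4)$. For large $C$, a union bound excludes all such deviations. A subpath of the cell has $\langle\mathbf p,\mathbf b\rangle^2=D^2$, so the selected path has $|\langle\mathbf p,\mathbf b\rangle|\ge D/\sqrt2$.

For each edge $e$, average $(\mathbf f_i)_e\langle\mathbf p,\mathbf f_i\rangle-\sigma^2p_e$ over the second half. Its mean is $b_e\langle\mathbf p,\mathbf b\rangle$, and the summands have subexponential norm $O(\sigma^2\sqrt D)$. By Bernstein's inequality, it deviates by more than $D/4$ with probability at most $2\exp(-csD/\sigma^4)\le n^{-3}$. Keeping the edges whose averages exceed $D/3$ in absolute value, with their signs, recovers $\pm\mathbf b$. ∎

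## E Proof of Theorem 4

Write $X=\langle\mathbf b,\mathbf b'\rangle$.

**(a)** Put $m=2Qn$, $K'=K\log(2m^2)$ and $t^2=2\log(4s)$. The hypothesis gives $s\le c'\sigma^4/K'^2$ for a constant $c'$ that we may take as small as needed. In particular, $t^2/\sigma^2\le1/(2K')$.

Let $\mathcal A$ be a set of cells with $\mu(\mathcal A)\ge1/m$, and draw $\mathbf b,\mathbf b'$ independently from $\mu$ conditioned on $\mathcal A$. Then $\mathbb Ee^{|X|/K}\le2m^2$, so $\mathbb Ee^{|X|/K'}\le e$ by Jensen's inequality.

Consider a single flow generated from such a cell, with its coefficient conditioned on $|y|\le t$. This conditioning costs at most $1/(2s)$ in total variation. By (5) and symmetry, the chi-squared divergence of this flow from pure noise is
$$\mathbb E\cosh(yy'X/\sigma^2)-1\le\sigma^{-4}\,\mathbb E\big[X^2e^{|X|/(2K')}\big]\le\frac{8eK'^2}{\sigma^4}\le\frac1{8s}.$$
Let a query have mean $p_{\mathbf b}$ under $\mathbb P_{\mathbf b}$ and $p_0$ under $\mathbb P_0$. Cauchy–Schwarz gives
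$$\big|\mathbb E[p_{\mathbf b}\mid\mathbf b\in\mathcal A]-p_0\big|\le\delta_0:=\frac1{2s}+\sqrt{\frac{p_0(1-p_0)}{8s}} .$$
Applying this to the cells with $p_{\mathbf b}-p_0>\delta_0$, and to those with $p_{\mathbf b}-p_0<-\delta_0$, shows that each of these sets has measure less than $1/m$.

Suppose that $p_0$ is not a permitted answer for $\mathbf b$, and let $\delta=|p_{\mathbf b}-p_0|$. Then $\delta>1/s$ and
$$\delta^2>\frac{p_{\mathbf b}(1-p_{\mathbf b})}s\ge\frac{p_0(1-p_0)-\delta}s>\frac{p_0(1-p_0)}s-\delta^2.$$
Averaging the two resulting lower bounds on $\delta$ gives $\delta>\delta_0$. So $p_0$ is permitted except on a set of measure at most $2/m$.

Fix the internal randomness of the algorithm and run it with the pure-noise answers. All these answers are permitted except with probability $2Q/m=1/n$. The output $\mathbf u$ of this run is independent of $\mathbf b$. With $\mathbf b,\mathbf b'\sim\mu$ now unconditioned,
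$$\mathbb E\langle\mathbf u,\mathbf b\rangle^2\le\|\mathbb E\,\mathbf b\mathbf b^\top\|_F=(\mathbb EX^2)^{1/2}\le2K=o(L).$$
Markov's inequality completes the proof. ∎

**(b)** For a random signal $\mathbf S$ in standard Gaussian noise, the supremum of $(\mathbb EP-\mathbb E_0P)^2/\operatorname{Var}_0P$ over nonconstant polynomials of degree at most $D$ equals $\sum_{k=1}^D\mathbb E\langle\mathbf S,\mathbf S'\rangle^k/k!$, where $\mathbf S'$ is an independent copy [14]. Here $\mathbf S=\mathbf b\mathbf y^\top/\sigma$, and the odd terms vanish.

By (1), $\mathbb EX^{2k}\le2(2k)!\,K^{2k}$. For $2k\le D$,
$$\mathbb E\langle\mathbf y,\mathbf y'\rangle^{2k}=(2k-1)!!\;s(s+2)\cdots(s+2k-2)\le\big(D(s+D)\big)^k .$$
The supremum is therefore at most
$$2\sum_{k\ge1}\left(\frac{K^2D(s+D)}{\sigma^4}\right)^k=o(1).\qquad∎$$
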